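# The Exact Worst-Case Confidence Width and Burn-In for the Linear Logistic MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case error of the maximum likelihood estimator (MLE) of a linear functional in fixed-design logistic regression. Let $H$ be the Fisher information and $\xi=\max_s\|x_s\|_{H^{-1}}$. The bound of Jun et al. (2021) requires $\xi^{-2}\gtrsim d+\log(t_{\mathsf{eff}}/\delta)$, where $t_{\mathsf{eff}}$ is the number of distinct measurements. We require only $\xi^{-2}\gtrsim\log(d/\delta)$, and we show that the worst-case error, in units of the standard error, is of order $\sqrt{\log(1/\delta)}+\xi\sqrt d+\xi^3d$. This removes $t_{\mathsf{eff}}$ and settles their question about the optimal burn-in condition for the MLE. We also locate the threshold for existence of the MLE up to an additive constant. Finally, we replace the burn-in condition, which involves the unknown parameter, by a check on the observed data.

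## 1 Introduction

Elimination algorithms for bandits with click or comparison feedback need a confidence interval for the score $x^\top\theta^*$ of each arm $x\in\mathbb R^d$. In the linear logistic model, measuring $x_s$ returns $y_s\sim\mathsf{Bernoulli}(\mu(x_s^\top\theta^*))$, where $\mu(u)=(1+e^{-u})^{-1}$. Classical theory says that the MLE of $x^\top\theta^*$ has standard error $\|x\|_{H^{-1}}$ once enough data have been collected. A *burn-in condition* says how much is enough.

Jun, Jain, Mason and Nassif (2021, Theorem 1) proved that the error is $O(\|x\|_{H^{-1}}\sqrt{\log(t_{\mathsf{eff}}/\delta)})$ with probability $1-\delta$, provided that $\xi^{-2}\gtrsim d+\log(t_{\mathsf{eff}}/\delta)$. Under the same condition, the fitted information matrix is comparable to $H$. They asked for the optimal burn-in condition, and they suggested that a metric entropy could replace $\log t_{\mathsf{eff}}$. We answer both questions for the same estimator and for arbitrary designs. Throughout, $L=\log(4/\delta)$.

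**A confidence bound under a logarithmic burn-in.** In Section 2 we show that if $\xi^{-2}\gtrsim\log(d/\delta)$, then with probability $1-\delta$,
$$|x^\top(\hat\theta-\theta^*)|\lesssim\|x\|_{H^{-1}}\big(\sqrt L+\xi\sqrt d+\xi^3d\big).\tag{1}$$
Neither $t_{\mathsf{eff}}$ nor an entropy appears. We also prove that the MLE fails to exist with probability at most $2de^{-1/\xi^2}$.

**A burn-in condition that can be checked.** The quantity $\xi$ depends on $\theta^*$. In Section 3 we give an interval that is computed from the data alone and is valid for every design and every $\theta^*$. It is finite with high probability once $\xi^{-2}\gtrsim\sqrt d+L$. It yields a bandit warm-up whose length scales as $d^{3/2}$ and which needs no bound on $\|\theta^*\|$.

**Matching lower bounds.** In Section 4 we show that all three terms of (1) are necessary. The conclusions of the earlier theorem therefore have three different thresholds:

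| Conclusion, for all designs and parameters | Necessary and sufficient size of $\xi^{-2}$ |
|---|---|
| The MLE exists | $\log(d/\delta)\pm\log2$ |
| The fitted and true information are comparable | $\Theta(\sqrt d+L)$ |
| The error is $O(\sqrt L)$ standard errors | $\Theta(L+d/L)$ |

## 2 Sharp Confidence Intervals for the Linear Logistic MLE

Let $x_1,\dots,x_t$ be deterministic vectors that span $\mathbb R^d$. Let $y_s\sim\mathsf{Bernoulli}(\mu(x_s^\top\theta^*))$ be independent. We impose no norm bounds. The MLE $\hat\theta$, when it exists, is the unique solution of $\sum_s(y_s-\mu(x_s^\top\theta))x_s=0$. Define
$$H(\theta)=\sum_s\dot\mu(x_s^\top\theta)x_sx_s^\top,\qquad H=H(\theta^*),\qquad \xi=\max_s\|x_s\|_{H^{-1}}.$$
Put $\eta_s=y_s-\mu(x_s^\top\theta^*)$ and $z=\sum_s\eta_sx_s$. As in Jun et al. (2021), let
$$\mathcal E_{\mathsf{var}}=\{H/2.2\preceq H(\hat\theta)\preceq2.2H\}.$$
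We always assume $0<\delta\le e^{-1}$.

**Theorem 1.** *Suppose that $\xi^{-2}\ge128\log(4d/\delta)$, and put $\beta=25\,\xi(\sqrt d+L)$. Fix $x\in\mathbb R^d$. With probability at least $1-\delta$, the MLE exists and*
$$\|\hat\theta-\theta^*-H^{-1}z\|_H\le\beta+\xi\beta^2,\tag{2}$$
$$|x^\top(\hat\theta-\theta^*)|\le\|x\|_{H^{-1}}\Big(\sqrt{2L}+\frac{\xi L}3+\beta+\xi\beta^2\Big).\tag{3}$$
*If moreover $\xi^{-2}\ge128(\sqrt d+L)$, then on the same event $\mathcal E_{\mathsf{var}}$ holds and*
$$|x^\top(\hat\theta-\theta^*)|\le\|x\|_{H^{-1}}\big(\sqrt{2L}+31\,\xi(\sqrt d+L)\big).\tag{4}$$

Since $\xi^2L\le1/128$, inequality (3) implies (1). Since $(\sqrt d+L)^2\le2(d+L^2)$, inequality (4) gives the following corollary.

**Corollary 1.** *If $\xi^{-2}\ge450(L+d/L)$, then for every fixed $x$,*
$$\mathbb P\Big(|x^\top(\hat\theta-\theta^*)|\le3.5\|x\|_{H^{-1}}\sqrt{\log(4/\delta)},\ \ \mathcal E_{\mathsf{var}}\Big)\ge1-\delta.$$

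**Remark 1.** When $\xi^2(L+d/L)\to0$, the factor in (4) is $(1+o(1))\sqrt{2L}$. The leading constant is therefore that of a Gaussian tail.

For existence alone, we obtain the exact constant in the burn-in condition.

**Theorem 2.** *For every design and every $\theta^*$, the MLE fails to exist with probability at most $2d\,e^{-1/\xi^2}$.*

**Comparison to previous work.** The closest result is Theorem 1 of Jun et al. (2021), which improved on Li et al. (2017). Corollary 1 has the same form. It deletes $t_{\mathsf{eff}}$ from the width and the hypothesis, and it replaces $d$ by $d/L$. Our numerical burn-in constant is larger than theirs. Theorem 1 also covers the range $\log(d/\delta)\lesssim\xi^{-2}\ll d$, where their result does not apply.

The term $\xi\sqrt d$ has classical precedents. It is the worst-case size of the first-order bias (Cox and Snell, 1968). For regular designs it equals $d/\sqrt t$ in order, a scale familiar from the expansions of Portnoy (1988) and Spokoiny (2024). Mason et al. (2022) argued heuristically that this bias forces a dimension-dependent burn-in for the MLE, and Theorem 4 below proves such a statement. To our knowledge, the term $\xi^3d$ has not been identified before.

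Other recent work concerns different questions or estimators. Faury et al. (2020), Lee et al. (2024) and Chardon et al. (2026) give confidence sets for the whole vector $\theta^*$, whose radii contain a factor $\sqrt d$. Candès and Sur (2020) and Chardon et al. (2024) study the MLE under Gaussian or regular random designs. Bae and Lee (2026) obtain a dimension-free width for a one-step estimator, using a pilot sample whose required accuracy depends on $d$ and on the smallest reward variance.

**Tightness of our bound.** By Theorem 4, the bound (1) is optimal up to a constant throughout the range of Theorem 1. That range is itself optimal up to a constant, since no finite bound holds when $\xi^{-2}<\log(d/(2\delta))$.

*Proof sketch of Theorem 1.* Jun et al. first show that $\max_s|x_s^\top(\hat\theta-\theta^*)|$ is bounded by a constant. That statement can be false when $\xi^2\sqrt d$ is large, so we take a different route.

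Normalize so that $H=I$. We expand the score around the linear approximation $\theta^*+z$, using the self-concordance of the logistic loss (Bach, 2010; Faury et al., 2020). Measurements with $|x_s^\top z|>1/2$ may exist, but their total information is exponentially small in expectation. This replaces the union bound over measurements.

On the other measurements, the linearization error is controlled by $R=(\sum_s\dot\mu(x_s^\top\theta^*)(x_s^\top z)^4)^{1/2}$, which is $O(\beta)$ with high probability. The loss grows quadratically near the expansion point and linearly far from it. For $h=\hat\theta-\theta^*-z$, this gives
$$\frac{\|h\|^2}{1+\xi\|h\|}\le\beta^2,$$
and (2) follows. The term $\xi^3d$ comes from the linear part of the loss. Appendix A contains the full proofs of Theorems 1 and 2.

## 3 A Burn-In Condition That Can Be Checked

To use Theorem 1, one must know that $\xi$ is small. Substituting $\hat\theta$ for $\theta^*$ in $\xi$ needs a separate argument, because $\mathcal E_{\mathsf{var}}$ was itself derived from the burn-in condition.

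Let $\hat H=H(\hat\theta)$, $\hat\xi=\max_s\|x_s\|_{\hat H^{-1}}$ and $r_s=y_s-\mu(x_s^\top\hat\theta)$. For $\gamma>0$, define the observable event
$$\mathcal A_\gamma=\Big\{\hat\theta\text{ exists},\quad\hat\xi^{-2}\ge\gamma,\quad\sum_sr_s^2x_sx_s^\top\preceq15\hat H\Big\}.$$
The last condition is a coarse, one-sided form of the information matrix test of White (1982). Define the empirical width
$$\hat W(x)=\|x\|_{\hat H^{-1}}\big(2.1\sqrt L+69\,\hat\xi(\sqrt d+L)\big).$$

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold with $\gamma=C_0(\sqrt d+L)$.*

*(a) For every design, every $\theta^*$ and every $x$,*
$$\mathbb P\big(\mathcal A_\gamma\text{ holds and }|x^\top(\hat\theta-\theta^*)|>\hat W(x)\big)\le\delta.$$

*(b) If $\xi^{-2}\ge2.2\gamma$, then $\mathbb P(\mathcal A_\gamma\cap\mathcal E_{\mathsf{var}})\ge1-2\delta$.*

One may therefore report $x^\top\hat\theta\pm\hat W(x)$ when the check passes, and $\mathbb R$ otherwise. This interval has coverage $1-\delta$ with no burn-in assumption.

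### 3.1 Application to bandit warm-up

Let $\mathcal X$ be a finite arm set spanning $\mathbb R^d$, and let $\kappa_0=\min_{x\in\mathcal X}\dot\mu(x^\top\theta^*)$. The algorithms of Jun et al. (2021) and Mason et al. (2022) begin by estimating every $x^\top\theta^*$ to within $1$.

Let $\lambda$ be a G-optimal distribution on $\mathcal X$, and put $A(\lambda)=\sum_x\lambda_xxx^\top$. Then $\max_x\|x\|^2_{A(\lambda)^{-1}}=d$ (Kiefer and Wolfowitz, 1960).

> **Algorithm 1 (CheckedBurnIn).** For $j=1,2,\dots$:
> 1. Draw $2^j$ arms independently from $\lambda$ and observe their rewards.
> 2. Using only this batch, compute $\hat\theta$, $\gamma$ and $\hat W$ at level $\delta_j=\delta/(4j^2|\mathcal X|)$.
> 3. If the batch spans $\mathbb R^d$, $\mathcal A_\gamma$ holds, and $\max_{x\in\mathcal X}\hat W(x)\le1$, return $\hat\theta$.

**Corollary 2.** *With probability at least $1-\delta$, Algorithm 1 returns $\hat\theta$ with $\max_{x\in\mathcal X}|x^\top(\hat\theta-\theta^*)|\le1$, and the number of samples it uses is*
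$$O\Big(\frac d{\kappa_0}\Big(\sqrt d+\log\frac{|\mathcal X|}\delta+\log\log\frac1{\kappa_0}\Big)\Big).$$

**Comparison to past work.** The burn-in phase of Jun et al. (2021) takes $\kappa_0$ as input and uses order $d^2/\kappa_0$ samples, up to logarithms. The adaptive warm-up of Mason et al. (2022) can reduce the dependence on $\kappa_0$ on favorable instances, which Algorithm 1 does not attempt. It still enforces $\xi^{-2}\gtrsim d$ and uses a bound on $\|\theta^*\|$.

## 4 Every Term Is Necessary

Let $W^*(d,m,\delta)$ be the infimum of all $W$ such that
$$\mathbb P\big(\hat\theta\text{ exists and }|x^\top(\hat\theta-\theta^*)|\le W\|x\|_{H^{-1}}\big)\ge1-\delta$$
for every $x$ and for every design and parameter in $\mathbb R^d$ with $\xi^{-2}\ge m$.

**Theorem 4.** *There are absolute constants $c,d_0>0$ such that the following hold for all $d\ge1$ and $m>0$.*

*(a) Over instances with $\xi^{-2}=m$, the supremum of the probability that the MLE does not exist is at least $1-\exp(-de^{-m})$. Hence $W^*=\infty$ if $m<\log(d/(2\delta))$.*

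*(b) $W^*(d,m,\delta)\ge c\big(\sqrt L+\sqrt{d/m}+d/m^{3/2}\big)$.*

*(c) If $d\ge d_0$, there is an instance with $\xi^{-2}\ge c\sqrt d$ on which, with probability at least $3/4$, the MLE exists, $\mathcal E_{\mathsf{var}}$ fails, and $\max_s|x_s^\top(\hat\theta-\theta^*)|\ge10$.*

Together with Theorem 1, this gives
$$W^*(d,m,\delta)\asymp\sqrt L+\sqrt{d/m}+d/m^{3/2}\qquad\text{for all }m\ge128\log(4d/\delta).$$
Since $\log(d/(2\delta))\ge L/8$, it also proves the necessity claims in the table of Section 1.

A single instance gives both dimension-dependent terms and part (c). It measures each coordinate separately, and it adds one arm along which the coordinatewise biases accumulate, in the spirit of Neyman and Scott (1948). All its success probabilities lie in $[1/2,4/5]$, so the effect does not come from extreme logits.

In part (c), the instance spreads $\Theta(d^{3/2})$ samples uniformly over $d+1$ arms, which is G-optimal within a factor $1+1/d$. The exponent $3/2$ in Corollary 2 therefore cannot be lowered for the MLE over nearly G-optimal allocations.

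## 5 Future Work

Our lower bounds concern the MLE and do not rule out gains from bias correction. For $\log(2d/\delta)\le\xi^{-2}<128\log(4d/\delta)$ we prove existence but no width, and it would be interesting to reduce $128$ to $1+o(1)$. The constant $C_0$ in Theorem 3 is large, and a practical check would need a sharper analysis.

## References

- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bae, S., Lee, D. (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Candès, E., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chardon, H., Lerasle, M., Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chardon, H., Pathak, R., Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
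- Cox, D. R., Snell, E. J. (1968). A general definition of residuals. *JRSS B.*
- Faury, L., Abeille, M., Calauzènes, C., Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML.*
- Jun, K.-S., Jain, L., Mason, B., Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*; arXiv:2011.11222.
- Kiefer, J., Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Klein, T., Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*
- Lee, J., Yun, S.-Y., Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. arXiv:2407.13977.
- Li, L., Lu, Y., Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML.*
- Mason, B., Jun, K.-S., Jain, L. (2022). An experimental design approach for regret minimization in logistic bandits. *AAAI*; arXiv:2202.02407.
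- McDiarmid, C. (1981). General percolation and random graphs. *Adv. Appl. Probab.*
- Neyman, J., Scott, E. (1948). Consistent estimates based on partially consistent observations. *Econometrica.*
- Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
- Spokoiny, V. (2024). Finite sample expansions and risk bounds in high-dimensional SLS models. arXiv:2404.14227.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica.*

## Appendix A. Proofs of Theorems 1 and 2

All our statements are invariant under invertible linear changes of coordinates. In Appendices A and B, for vectors $v,h,\Delta$ we write $v_s=x_s^\top v$, $h_s=x_s^\top h$ and $\Delta_s=x_s^\top\Delta$. We use four standard facts.

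**(F1) Self-concordance.** Since $|\ddot\mu|\le\dot\mu$, we have $e^{-|u|}\le\dot\mu(a+u)/\dot\mu(a)\le e^{|u|}$. Put $\varphi(u)=e^{|u|}-1-|u|$ and $\psi(u)=u^2/(1+|u|)$. Integration gives
$$\begin{aligned}|\mu(a+u)-\mu(a)|&\le\dot\mu(a)(e^{|u|}-1),\\ |\mu(a+u)-\mu(a)-\dot\mu(a)u|&\le\dot\mu(a)\varphi(u),\\ u\,(\mu(a+u)-\mu(a))&\ge\dot\mu(a)\psi(u).\end{aligned}$$

**(F2) Isotropy.** Suppose that $w_s\ge0$ and $\sum_sw_sx_sx_s^\top=I$. Then $\sum_sw_s\|x_s\|^2=d$ and $\sum_sw_sv_s^2=\|v\|^2$. By Cauchy–Schwarz, $\|\sum_sw_sc_sx_s\|^2\le\sum_sw_sc_s^2$ for all real $c_s$.

**(F3) Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$, with $\mathbb EA=I$. Then $d\exp(-(1-a+a\log a)/\rho)$ bounds $\mathbb P(\lambda_{\min}(A)\le a)$ for $a\in[0,1]$, and it bounds $\mathbb P(\lambda_{\max}(A)\ge a)$ for $a\ge1$.

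**(F4) Suprema** (Klein and Rio, 2005, Theorem 1.1). Let $Z=\sup_f\sum_sf_s(y_s)$ over a countable class, where $\mathbb Ef_s(y_s)=0$, $|f_s|\le b$ and $\sum_s\mathbb Ef_s(y_s)^2\le V$. Then, for $u>0$,
$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2V+4b\,\mathbb EZ+3bu}\Big).$$
In particular, $Z\le2\mathbb EZ+\sqrt{2VL}+4bL$ with probability at least $1-e^{-L}$.

### A.1 Inverting the score

**Lemma 1.** *Fix any $\theta$ and put $a_s=x_s^\top\theta$ and $w_s=\dot\mu(a_s)$. Suppose that $H(\theta)=I$ and $\|x_s\|\le\rho$ for all $s$. Let $g(\Delta)=\sum_s(\mu(a_s+\Delta_s)-\mu(a_s))x_s$. For $v,b\in\mathbb R^d$, define*
$$R^2=\sum_sw_sv_s^4,\qquad T=\|b\|+\Big(\sum_{|v_s|>1/2}w_se^{2|v_s|}\Big)^{1/2},\qquad Q^2=6R^2+25T^2.$$
*If $\rho T\le0.1$, then $g(\Delta)=v+b$ has a unique solution, and $\|\Delta-v\|\le Q+\rho Q^2$. Moreover, with $D=\rho(Q+\rho Q^2)$,*
$$e^{-1/2-D}(1-\rho^2T^2)I\preceq H(\theta+\Delta)\preceq\sum_sw_se^{|\Delta_s|}x_sx_s^\top\preceq e^D(e^{1/2}+\rho^2T^2)I.\tag{5}$$

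*Proof.* Let $\Phi(h)=h^\top(g(v+h)-v-b)$. Write $v=\sum_sw_sv_sx_s$, and add and subtract $\mu(a_s+v_s)$ in each term. By (F1),
$$\Phi(h)\ge\sum_sw_s\big[e^{-|v_s|}\psi(h_s)-\varphi(v_s)|h_s|\big]-\|b\|\|h\|.$$

Suppose first that $|v_s|\le1/2$. Then $e^{-|v_s|}\ge0.6$ and $\varphi(v_s)\le0.6v_s^2\le0.15$. Since $|u|\le\psi(u)+\sqrt{\psi(u)}$,
$$\varphi(v_s)|h_s|\le0.15\psi(h_s)+\varphi(v_s)\sqrt{\psi(h_s)}\le0.3\psi(h_s)+\varphi(v_s)^2/0.6.$$
The bracket is therefore at least $0.3\psi(h_s)-0.6v_s^4$.

If $|v_s|>1/2$, the bracket is at least $0.3\psi(h_s)-e^{|v_s|}|h_s|$, because $\psi(u)\le|u|$ and $\varphi(u)+0.3\le e^{|u|}$.

Put $\Psi=\|h\|^2/(1+\rho\|h\|)$. Then $\sum_sw_s\psi(h_s)\ge\Psi$ and $\|h\|\le\sqrt\Psi+\rho\Psi$. The second inequality gives $T\|h\|\le T\sqrt\Psi+0.1\Psi\le0.2\Psi+2.5T^2$. Summing the brackets and applying Cauchy–Schwarz to the indices with $|v_s|>1/2$, we obtain
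$$\Phi(h)\ge0.3\Psi-0.6R^2-T\|h\|\ge0.1(\Psi-Q^2).$$
Hence $\Phi(h)>0$ whenever $\|h\|>Q+\rho Q^2$.

The map $h\mapsto g(v+h)-v-b$ is the gradient of a strictly convex function. We have shown that this function increases along rays outside the ball of radius $Q+\rho Q^2$. Its minimizer over the ball is therefore its unique critical point.

For (5), use (F1), the bound $|\Delta_s|\le|v_s|+D$, and $\sum_{|v_s|>1/2}w_se^{|v_s|}x_sx_s^\top\preceq\rho^2T^2I$. ∎

### A.2 Proof of Theorem 1

Normalize so that $H=I$, discard zero measurements, and put $m=\xi^{-2}$. The hypothesis gives $m\ge300$. We apply Lemma 1 with $\theta=\theta^*$, $\rho=\xi$, $v=z$ and $b=0$. The likelihood equation is exactly $g(\hat\theta-\theta^*)=z$.

**Step 1: Bounding $T$.** Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{h^\top z}\le e^{\|h\|^2}$ whenever $\|h\|\le1/\xi$. Fix $s$, and put $k=\xi/\|x_s\|\ge1$ and $\lambda=mk/4\ge2$. Then $\lambda\|x_s\|=1/(4\xi)$, so
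$$\mathbb E\big[e^{2|v_s|}\mathbf 1\{|v_s|>\tfrac12\}\big]\le e^{1-\lambda/2}\,\mathbb Ee^{\lambda|v_s|}\le2e\cdot e^{m/16-mk/8}\le2e\cdot e^{-m/16}k^{-2}.$$
The last step uses $e^{-m(k-1)/8}\le e^{-2(k-1)}\le k^{-2}$.

Since $k^{-2}=m\|x_s\|^2$, (F2) gives $\mathbb ET^2\le2e\,md\,e^{-m/16}$. For $m\ge300$ we have $2em^2\le e^{7m/128}$. Markov's inequality now yields
$$\mathbb P(T>\xi)\le2e\,m^2d\,e^{-m/16}\le de^{-m/128}\le\delta/4.$$

**Step 2: Bounding $R$.** The norm $N(h)=(\sum_sw_sh_s^4)^{1/4}$ satisfies $N(h)\le\sqrt\xi\,\|h\|$. By duality, $N(z)$ is a supremum of $\sum_s\eta_su^\top x_s$ over countably many $u$ with $\|u\|\le\sqrt\xi$. Thus (F4) applies with variance bound $\xi$ and uniform bound $\xi^{3/2}$. Also,
$$\mathbb Ev_s^4\le3\|x_s\|^4+\sum_jw_j(x_s^\top x_j)^4\le(3+\xi^2)\|x_s\|^4,$$
so $\mathbb EN(z)\le(3.01\,\xi^2d)^{1/4}$. Using $\xi^2L\le1/128$, we get, with probability at least $1-\delta/4$,
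$$R=N(z)^2\le\xi\big(2.64\,d^{1/4}+1.77\sqrt L\big)^2\le10.11\,\xi(\sqrt d+L).$$

**Step 3: Conclusion.** On these two events, $\xi T\le\xi^2\le0.1$ and $Q\le25\,\xi(\sqrt d+L)=\beta$. Lemma 1 gives existence and (2).

By Bernstein's inequality, $|x^\top z|\le\|x\|(\sqrt{2L}+\xi L/3)$ with probability at least $1-\delta/2$. Together with (2), this gives (3).

If $m\ge128(\sqrt d+L)$, then $\xi\beta\le0.2$, and (4) follows from (3). In that case $D\le0.24$ and $\xi^2T^2\le10^{-4}$, so (5) gives
$$H/2.2\preceq H(\hat\theta)\preceq\sum_sw_se^{|x_s^\top(\hat\theta-\theta^*)|}x_sx_s^\top\preceq2.2H.\tag{6}$$
This implies $\mathcal E_{\mathsf{var}}$. ∎

### A.3 Proof of Theorem 2

The argument adapts McDiarmid's (1981) comparison of random orientations with percolation from graphs to vectors.

Normalize so that $H=I$, and put $p_s=\mu(x_s^\top\theta^*)$ and $w_s=p_s(1-p_s)$. Let $B_s\sim\mathsf{Bernoulli}(w_s)$ be independent of each other and of the labels. Consider the Minkowski sums
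$$\mathcal P=\sum_s[0,\infty)\,(2y_s-1)x_s,\qquad\mathcal S=\sum_s\mathbb R\,B_sx_s.$$

We claim that $\mathbb P(q\in\mathcal P)\ge\mathbb P(q\in\mathcal S)$ for every fixed $q\in\mathbb R^d$. Replace the summands of $\mathcal P$ by those of $\mathcal S$ one at a time. At step $s$, condition on the sum $U$ of all the other summands. There are three cases.

- If $q\in U$, then $q$ is covered both before and after the replacement.
- If $q\notin U+\mathbb Rx_s$, then $q$ is covered in neither case.
- Otherwise, $q$ is covered after the replacement with probability exactly $w_s$. Before it, at least one of the two rays covers $q$, so the probability is at least $\min(p_s,1-p_s)\ge w_s$.

This proves the claim.

If the MLE does not exist, the negative log-likelihood is not coercive. Then some $u\ne0$ satisfies $(2y_s-1)x_s^\top u\ge0$ for all $s$, so $\mathcal P$ lies in a half-space through the origin. Taking $q$ to be an independent standard Gaussian vector gives
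$$\tfrac12\,\mathbb P(\text{no MLE})\le\mathbb P(q\notin\mathcal P)\le\mathbb P(q\notin\mathcal S)=\mathbb P\Big(\lambda_{\min}\Big(\sum_sB_sx_sx_s^\top\Big)=0\Big).$$
By (F3) with $a=0$, the right side is at most $de^{-1/\xi^2}$. ∎

## Appendix B. Proofs for Section 3

For an index set $J$, let $H_J(\theta)$ be the information matrix restricted to $J$, and put
$$M_{J,\theta}(v)^2=\sum_{s\in J}\dot\mu(x_s^\top\theta)\,v_s^4e^{2|v_s|}.$$

**Lemma 2.** *Suppose that $A=H_J(\theta)$ is invertible and $\max_{s\in J}\|x_s\|_{A^{-1}}\le\rho$. Let $B=M_{J,\theta}(v)+\|b\|_{A^{-1}}$, and assume $\rho B\le1/200$. Then*
$$\sum_{s\in J}\big(\mu(x_s^\top(\theta+\Delta))-\mu(x_s^\top\theta)\big)x_s=Av+b$$
*has a unique solution. It satisfies $\|\Delta-v\|_A\le23B$ and $H_J(\theta+\Delta)\succeq A/2$.*

*Proof.* Normalize so that $A=I$ and apply Lemma 1. We have $R\le B$ and $T\le4B$, so $Q\le20.2B$, $\rho T\le0.02$ and $D\le0.115$. ∎

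The main step is to show that the check rarely passes when $\xi$ is large.

**Lemma 3.** *There are absolute constants $K,C_1\ge1$ such that, if $\gamma\ge C_1(\sqrt d+L)$ and $\xi^2>2K^2/\gamma$, then $\mathbb P(\mathcal A_\gamma)\le\delta$.*

*Proof.* We use a symmetrization argument, with a random split that appears only in the analysis. Put $\zeta=\gamma^{-1/2}$, so that $\zeta^2\sqrt d\le1/C_1$. Draw independent uniform signs $\epsilon_s$ and let $J_\pm=\{s:\epsilon_s=\pm1\}$.

Let $\tilde\theta$ be the MLE computed on $J_+$, and put $\tilde p_s=\mu(x_s^\top\tilde\theta)$ and $\tilde w_s=\dot\mu(x_s^\top\tilde\theta)$. Define
$$\tilde H=H_{J_-}(\tilde\theta),\qquad S=\sum_{s\in J_-}(y_s-\tilde p_s)x_s,$$
$$\mathcal C=\big\{\tilde Hv+b:\ M_{J_-,\tilde\theta}(v)\le K\zeta\sqrt d,\ \ \|b\|_{\tilde H^{-1}}\le K\zeta\sqrt d\big\}.$$
When $\tilde H$ is invertible, $\mathcal C$ is compact. It is convex because $u\mapsto u^4e^{2|u|}$ is convex. Let $\mathcal B$ be the event that the following three conditions hold:

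- **(B1)** $\tilde\theta$ exists and is unique, $\tilde H$ is invertible, and $\max_{s\le t}\|x_s\|_{\tilde H^{-1}}\le K\zeta$.
- **(B2)** $\sum_{s\in J_-}(y_s-\tilde p_s)^2x_sx_s^\top\preceq K\tilde H$.
- **(B3)** $S\in\mathcal C$.

We show that $\mathbb P(\mathcal B\mid y)\ge1/2$ for every $y\in\mathcal A_\gamma$, and that $\mathbb P(\mathcal B)\le\delta/4$. These two bounds prove the lemma.

**Step 1: If the check passes, most splits satisfy $\mathcal B$.** Fix $y\in\mathcal A_\gamma$ and normalize so that $\hat H=I$. Write $\hat p_s$ and $\hat w_s$ for the fitted means and variances. In this step, $\lesssim$ hides absolute constants that depend on neither $K$ nor $C_1$, and $C_1$ is taken sufficiently large.

Put $v=\sum_s\epsilon_sr_sx_s$ and $G=\sum_s\epsilon_s\hat w_sx_sx_s^\top$. Then $\hat H_\pm:=H_{J_\pm}(\hat\theta)=(I\pm G)/2$. Since $\sum_sr_sx_s=0$,
$$\sum_{s\in J_\pm}r_sx_s=\pm v/2=\pm\hat H_\pm v-Gv/2.\tag{7}$$

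Each $v_s$ is a Rademacher sum with variance at most $15\|x_s\|^2\le15$. Sub-Gaussian moment bounds and Cauchy–Schwarz give $\mathbb E\,v_s^4e^{5|v_s|}\lesssim\|x_s\|^4$. Hence $M_*^2:=\sum_s\hat w_sv_s^4e^{5|v_s|}$ satisfies $\mathbb EM_*^2\lesssim\zeta^2d$.

Next, $Gv=\sum_{s,j}\epsilon_s\epsilon_jc_{sj}$, where $c_{sj}=\hat w_sr_j(x_s^\top x_j)x_s$. By (F2) and the definition of $\mathcal A_\gamma$,
$$\mathbb E\|Gv\|^2\le\Big\|\sum_sc_{ss}\Big\|^2+2\sum_{s\ne j}\|c_{sj}\|^2\le\sum_s(\hat w_s+30\hat w_s^2)\|x_s\|^4\lesssim\zeta^2d.$$
Apply Markov's inequality to these two quantities, and (F3) to $2\hat H_\pm$. With probability at least $1/2$ over the signs,
$$\hat H_\pm\succeq I/4,\qquad M_*+\|Gv\|\lesssim\zeta\sqrt d.$$
We show that these bounds imply $\mathcal B$.

By (7), Lemma 2 applies on $J_+$ at $\hat\theta$, with $\rho=2\zeta$ and $b=-Gv/2$. Thus $\tilde\theta=\hat\theta+\Delta$ exists and is unique, where $\Delta=v+h$ and $\|h\|\lesssim\zeta\sqrt d$. For large $C_1$, we have $|h_s|\le1$ for all $s$, and
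$$\sum_{|v_s|>1}\hat w_se^{|v_s|}x_sx_s^\top\preceq\zeta^2M_*^2I\preceq I/8.$$
It follows that
$$\tilde H\succeq e^{-2}(\hat H_--I/8)\succeq\frac I{8e^2},\qquad\sum_s\hat w_se^{|\Delta_s|}x_sx_s^\top\preceq8I.\tag{8}$$
By (F1), $(y_s-\tilde p_s)^2\le2r_s^2+2|\tilde p_s-\hat p_s|\le2r_s^2+2\hat w_se^{|\Delta_s|}$. So (8) gives (B1) and (B2) for a large absolute $K$.

For (B3), identity (7) gives
$$S+2\tilde Hv=-\frac{Gv}2+\sum_{s\in J_-}\big[2(\tilde w_s-\hat w_s)v_s-(\tilde p_s-\hat p_s-\hat w_sv_s)\big]x_s.$$
By (F1), the absolute value of the bracket is at most
$$\hat w_s\big(2|v_s||\Delta_s|e^{|\Delta_s|}+|h_s|+\Delta_s^2e^{|\Delta_s|}\big)\lesssim\hat w_s\big(|h_s|+v_s^2e^{|v_s|}\big).$$
To see the last inequality, use $|h_s|\le1$ and treat $|v_s|\le1$ and $|v_s|>1$ separately. Then (F2) yields
$$\|S+2\tilde Hv\|\lesssim\|Gv\|+\|h\|+M_*\lesssim\zeta\sqrt d.$$
By (8), the same bound holds in the $\tilde H^{-1}$ norm. Also, $M_{J_-,\tilde\theta}(-2v)^2\le16eM_*^2\lesssim\zeta^2d$. Therefore $S=\tilde H(-2v)+(S+2\tilde Hv)\in\mathcal C$ for a large absolute $K$. We now fix such a $K$.

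**Step 2: If $\xi$ is large, $\mathcal B$ is unlikely.** Condition on the signs and on the labels in $J_+$. These determine whether (B1) holds, and we may assume that it does. They also determine $\tilde\theta$, $\tilde H$ and $\mathcal C$. The labels in $J_-$ remain independent with their original laws.

Normalize so that $\tilde H=I$. Put $\tau=1/(400K\zeta)$, and let
$$\bar S=\sum_{s\in J_-}(\mu(x_s^\top\theta^*)-\tilde p_s)x_s$$
be the conditional mean of $S$.

Suppose that $\operatorname{dist}(\bar S,\mathcal C)\le\tau$. For $C_1\ge800K^2$, we have $K\zeta(2K\zeta\sqrt d+\tau)\le1/200$. Lemma 2 then applies on $J_-$ at $\tilde\theta$ with right side $\bar S$, and the unique solution is $\theta^*-\tilde\theta$. Hence $H\succeq H_{J_-}(\theta^*)\succeq I/2$. By (B1), this gives $\xi^2\le2K^2\zeta^2$, contrary to the hypothesis.

So $\operatorname{dist}(\bar S,\mathcal C)>\tau$. By convexity, there is a unit vector $u$, determined by the conditioning, such that $u^\top(q-\bar S)\ge\tau$ for all $q\in\mathcal C$. For $s\in J_-$, put $V_s=(y_s-\tilde p_s)u^\top x_s$. On $\mathcal B$,
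$$\sum_s(V_s-\mathbb EV_s)\ge\tau,\qquad\sum_sV_s^2\le K.$$

Take $\lambda=\tau/(2K)$, so that $|\lambda V_s|\le1/2$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,
$$\mathbb E\exp\Big(\lambda\sum_s(V_s-\mathbb EV_s)-\lambda^2\sum_sV_s^2\Big)\le1.$$
By Markov's inequality, the conditional probability of $\mathcal B$ is at most $e^{-\tau^2/(4K)}=e^{-\gamma/(640000K^3)}$. For large $C_1$, this is at most $e^{-L}=\delta/4$. ∎

**Proof of Theorem 3.** Take $C_0=\max(C_1,256K^2)$.

(a) If $\xi^2>2K^2/\gamma$, apply Lemma 3. Otherwise $\xi^{-2}\ge128(\sqrt d+L)$, so (4) and $\mathcal E_{\mathsf{var}}$ hold with probability at least $1-\delta$. On $\mathcal E_{\mathsf{var}}$, we have $\|x\|_{H^{-1}}\le\sqrt{2.2}\,\|x\|_{\hat H^{-1}}$ and $\xi\le\sqrt{2.2}\,\hat\xi$. The right side of (4) is then at most $\hat W(x)$.

(b) With probability at least $1-\delta$, (6) holds, and then $\hat\xi^2\le2.2\xi^2\le1/\gamma$. By (F3), $\sum_s\eta_s^2x_sx_s^\top\preceq2H$ except with probability $d(e/4)^{1/\xi^2}\le\delta$. By (F1),
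$$r_s^2\le2\eta_s^2+2\dot\mu(x_s^\top\theta^*)\big(e^{|x_s^\top(\hat\theta-\theta^*)|}-1\big).$$
Together with (6), this gives $\sum_sr_s^2x_sx_s^\top\preceq6.4H\preceq15\hat H$. ∎

**Proof of Corollary 2.** Apply Theorem 3(a) conditionally on the arms in each batch. The probability of returning an inaccurate estimate is at most $\sum_j|\mathcal X|\delta_j\le\delta/2$.

Put $L_j=\log(4/\delta_j)$. Let $j\ge2$ be the first index with $n=2^j\ge C\kappa_0^{-1}d(\sqrt d+L_j)$, where $C$ is a large absolute constant. By (F3), this batch satisfies $\sum_sx_sx_s^\top\succeq nA(\lambda)/2$ except with probability $de^{-n/(8d)}\le\delta_j$. In that case,
$$\max_{x\in\mathcal X}\|x\|^2_{H^{-1}}\le\frac{2d}{\kappa_0n}\le\frac2{C(\sqrt d+L_j)}.$$
By Theorem 3(b), $\mathcal A_\gamma\cap\mathcal E_{\mathsf{var}}$ then holds except with probability $2\delta_j$. On that event, every $\hat W(x)$ is at most $1$.

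So the algorithm stops by batch $j$ except with probability $3\delta_j\le\delta/2$. It has then used fewer than $2n$ samples. Minimality of $j$ gives $\log j=O(\sqrt d+\log(|\mathcal X|/\delta)+\log\log(1/\kappa_0))$, and the stated bound follows. ∎

## Appendix C. Lower Bounds

**The instance.** Let $k=\lfloor d/2\rfloor$. For $j\le k$, set $\theta^*_{2j-1}=\log2$ and $\theta^*_{2j}=\log4$. If $d$ is odd, set $\theta^*_d=0$. Take $n$ measurements at each basis vector $e_i$, and $n$ measurements at
$$x_0=\frac1{100n}\sum_{j=1}^k(e_{2j}-2e_{2j-1}).$$
Then $x_0^\top\theta^*=0$, and every success probability is $1/2$, $2/3$ or $4/5$. We have $H\succeq\frac{4n}{25}I+\frac n4x_0x_0^\top$ and $\|x_0\|^2=k/(2000n^2)$. Therefore
$$\xi^{-2}\ge\frac{4n}{25},\qquad\|x_0\|^2_{H^{-1}}\le\min\Big\{\frac4n,\ \frac k{320n^3}\Big\}.\tag{9}$$

**Lemma 4.** *There is an absolute constant $C_2$ such that, if $n\ge100\log(2d)$ and $d\ge C_2n$, then with probability at least $3/4$ the MLE exists and*
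$$x_0^\top(\hat\theta-\theta^*)\ge\frac k{1000n^2}.$$

*Proof.* Taking $C_2$ large forces both $d$ and $n$ to be large. Let $\bar y_i$ be the mean label at $e_i$. By Hoeffding's inequality, $\max_i|\bar y_i-\mu(\theta_i^*)|\le0.1$ except with probability $2de^{-n/50}\le1/8$. On this event both labels occur at every $e_i$, so the MLE exists.

The mean residual at $x_0$ has absolute value at most $1$. The $i$-th likelihood equation therefore gives $|\mu(\hat\theta_i)-\bar y_i|\le|x_{0,i}|$. In particular, $\mu(\hat\theta_i)\in[0.5,0.95]$ for $i\le2k$.

Let $\ell(u)$ be $\mu^{-1}$ evaluated at the projection of $u$ onto $[0.5,0.95]$. This function is bounded, nondecreasing and Lipschitz. On the event above,
$$100n\,x_0^\top\hat\theta\ge\sum_{j=1}^kU_j,\qquad U_j=\ell\Big(\bar y_{2j}-\frac{0.01}n\Big)-2\ell\Big(\bar y_{2j-1}+\frac{0.02}n\Big).$$
Unconditionally, the $U_j$ are i.i.d. with variance $O(1/n)$.

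Let $p\in\{2/3,4/5\}$ and $w=p(1-p)$. Uniformly in $u$,
$$\ell(p+u)=\mu^{-1}(p)+\frac uw+\frac{(2p-1)u^2}{2w^2}+O(|u|^3).$$
If $n\bar y\sim\mathsf{Binomial}(n,p)$ and $|a|\le1$, it follows that
$$\mathbb E\,\ell(\bar y+a/n)=\mu^{-1}(p)+\frac{a+p-1/2}{nw}+O(n^{-3/2}).$$
Since $\log4-2\log2=0$,
$$n\,\mathbb EU_j=\frac{0.29}{0.16}-9\Big(0.02+\frac16\Big)+O(n^{-1/2})=0.1325+O(n^{-1/2}).$$
For large $n$, this is at least $1/8$. Chebyshev's inequality gives $\mathbb P(\sum_jU_j<k/(10n))=O(n/k)$, which is at most $1/8$ for large $C_2$. ∎

**Proof of Theorem 4.**

(a) Measure each basis vector $n$ times, with a common success probability $p<1/2$ chosen so that $np(1-p)=m$. Then $\xi^{-2}=m$. The MLE does not exist if some coordinate has only zero labels. As $n\to\infty$, the probability of this event tends to
$$1-(1-e^{-m})^d\ge1-\exp(-de^{-m}).$$
If $m<\log(d/(2\delta))$, the right side exceeds $1-e^{-2\delta}>\delta$.

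(b) Take $\theta^*=0$, measure each basis vector $n$ times, and let $n\to\infty$. By the central limit theorem, $W^*$ is at least the $(1-\delta/2)$-quantile of the standard normal law. Hence $W^*\gtrsim\sqrt L$.

For the other two terms, suppose first that $m\ge m_0:=16\log(2d)$, and take $n=\lceil25m/4\rceil$. If $d<C_2n$, both terms are $O(1)$ and are absorbed by $\sqrt L$. Otherwise, Lemma 4 and (9) give an instance with $\xi^{-2}\ge m$ on which, with probability at least $3/4>\delta$,
$$\frac{x_0^\top(\hat\theta-\theta^*)}{\|x_0\|_{H^{-1}}}\ge\frac k{1000n^2}\max\Big\{\frac{\sqrt n}2,\ \sqrt{\frac{320n^3}k}\Big\}\gtrsim\frac d{m^{3/2}}+\sqrt{\frac dm}.$$

Now suppose that $m<m_0$. By (a), either $W^*=\infty$ or $m\ge\log(ed/2)\ge m_0/40$. In the second case, the claim follows from $W^*(d,m,\delta)\ge W^*(d,m_0,\delta)$.

(c) Take $n=\lfloor\sqrt k/100\rfloor$. For large $d$, Lemma 4 applies and (9) gives $\xi^{-2}\gtrsim\sqrt d$. With probability at least $3/4$, we have $x_0^\top(\hat\theta-\theta^*)=x_0^\top\hat\theta\ge10$.

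Put $u=x_0/\|x_0\|^2$. Then $u^\top Hu\ge n/4$, whereas on this event
$$u^\top H(\hat\theta)u\le ne^{-10}+\frac n4\cdot\frac{2000n^2}k\le0.051\,n<\frac{n/4}{2.2}.$$
So $\mathcal E_{\mathsf{var}}$ fails. ∎
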